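\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\F}{\mathcal{F}}

\title{Unbiased Semi-Supervised Least Squares:\\
Improving on the Gauss--Markov bound at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing $X^TX$ by its expectation in ordinary least squares (OLS) gives an unbiased semi-supervised estimator, which predicts better than OLS only above a noise threshold. We ask whether every unbiased estimator must have such a threshold, and show that the answer is no. For Gaussian covariates in dimension $p\ge4$, an explicit mixture of the two estimators is exactly unbiased and has a smaller covariance matrix than OLS. This holds for every coefficient vector and every finite-variance noise independent of the covariates.

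When $p$ is proportional to $n$, the improvement is by a constant factor. We find the smallest limiting prediction error that an unbiased estimator can guarantee, and attain it while keeping the finite-sample domination. For Gaussian noise, we extend unbiased domination to unknown non-Gaussian covariate distributions and to $p=3$, the lowest possible dimension.
\end{abstract}

\section{Introduction}
\subsection{Background and related work}

Unlabeled covariates are often plentiful, but their value in a correctly specified linear model is unclear. In fixed dimension, the semi-supervised estimators of \citet{CC} and \citet{Az} are asymptotically more efficient than OLS only under misspecification. \citet{Ta} considered the estimator $\tilde\beta=(\E[X^TX])^{-1}X^TY$, which is biased given $X$ but unbiased on average over $X$. \citet{YR} derived it from a general semi-supervised form of empirical risk minimization, and computed the noise threshold above which it predicts better than OLS. For Gaussian covariates this is also the threshold above which the null model beats both. They call this the Sandwich phenomenon (see also \citealp[Proposition 7]{Da}). In later work, \citet{YRb} proved that a suitable mixture of the supervised and semi-supervised estimators improves prediction. The best mixing ratio depends on the unknown signal and noise, and its data-driven version is justified asymptotically and by simulation.

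A second line of work concerns the optimality of OLS among unbiased estimators. \citet{Ha}, \citet{PP} and \citet{LW} discuss when linearity can be dropped from the Gauss--Markov theorem. \citet{Sh} showed that the theorem can fail for unconditionally unbiased estimators when the covariate distribution is known. The competitors in these works beat OLS at some distributions in the model, but not at all of them.

Uniform improvements come from shrinkage. \citet{Ba} dominates OLS in prediction error with a biased estimator, and \citet{Br} uses the covariate distribution to improve the estimate of the intercept. The result closest to ours is that of \citet{Sp}. With Gaussian noise and at least three Gaussian control variables independent of a treatment, he shrinks the coefficients of the controls and obtains an unbiased estimator of the treatment effect that dominates OLS. There, unbiasedness and improvement hold for a block of coefficients chosen in advance.

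In this paper we ask whether unlabeled data allow a single unbiased estimator of the whole vector $\beta$ to have smaller variance than OLS for \emph{every} linear combination of the coefficients, at \emph{every} signal and noise level. We show that they do, and determine how large the gain can be.

\subsection{Notations, assumptions, and main idea}

We observe $Y=X\beta+\epsilon$, with $X\in\mathbb{R}^{n\times p}$, and unlabeled data $Z\in\mathbb{R}^{m\times p}$. The rows of $X$ and $Z$ are i.i.d.\ from $P_x$. The noise is independent of $(X,Z)$, and $\sigma^2=\E|\epsilon|^2/n$ is positive and finite. We write $m=\infty$ for the total information scenario, in which $P_x$ is known. Let
\[
S=X^TX,\quad \hat\beta=S^{-1}X^TY,\quad \Sigma=\E[xx^T],\quad \tau^2=\beta^T\Sigma\beta,\quad \nu=n-p-1 .
\]
The reducible prediction error of an estimator $\dot\beta$ is $R(\dot\beta)=\E[(\dot\beta-\beta)^T\Sigma(\dot\beta-\beta)]$. We seek an estimator for which, at all parameter values,
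\begin{equation}\label{goal}
\E[\dot\beta]=\beta\hspace{3mm};\hspace{3mm}\Var(\dot\beta)\prec\Var(\hat\beta).
\end{equation}
Here expectations are over all the data, and $\prec$ means that the difference is positive definite.

Two facts restrict the search. First, unlabeled data are necessary. If $m=0$ and $(x,y)$ is centered Gaussian with unknown covariance, then $\hat\beta$ is a function of a complete sufficient statistic, so it has minimum variance among unbiased estimators. Second, $\dot\beta$ cannot be linear in $Y$. If $A(X,Z)Y$ has mean squared error bounded in $\beta$, then $AX=I$ almost surely, and the Gauss--Markov theorem applies conditionally.

Our estimators add to $\hat\beta$ a correction that has mean zero and is negatively correlated with $\hat\beta$ in every direction. The difference $\tilde\beta-\hat\beta$ has both properties, but its variance grows with $\tau^2$. It should therefore receive a weight of order $\sigma^2/(\sigma^2+\tau^2)$. The difficulty is to estimate this weight without losing either property.

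Section \ref{S2} treats Gaussian covariates and arbitrary noise. Theorem \ref{T1} gives an explicit solution of (\ref{goal}), and Theorem \ref{T2} gives the best attainable gain. Section \ref{S3} treats general covariates and Gaussian noise by a different construction (Theorem \ref{T3}). Section \ref{S4} discusses an extension and the cases left open.

\section{Gaussian covariates}\label{S2}
\subsection{Distributional assumptions and the mixed estimator}\label{S21}

\begin{Assump}\label{A1}
$P_x=N(0,\Sigma)$ with $\Sigma\succ0$, and $p\ge4$, $n\ge p+7$, $p+4\le m\le\infty$.
\end{Assump}

Let $\Omega=(m-p-1)(Z^TZ)^{-1}$, or $\Omega=\Sigma^{-1}$ if $m=\infty$. In both cases $\E[\Omega]=\Sigma^{-1}$. Fix an integer $k$ with $5\le k\le\min(p+1,n-p-2)$, and put $n_1=n-k$ and $d=n_1-p$.

Draw an independent, uniformly distributed $n\times n$ orthogonal matrix $O$. Split the rows of $(OX,OY)$ into blocks $(X_1,Y_1)$ and $(X_2,Y_2)$ of sizes $n_1$ and $k$. On the first block, let $\hat\beta_1$ be the OLS estimator, $RSS_1$ its residual sum of squares, and $\tilde\beta_1=\Omega X_1^TY_1/n_1$. Define
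\begin{equation}\label{star}
\beta^\star=\hat\beta+c\,g\hspace{3mm};\hspace{3mm} g=\frac{RSS_1}{|Y_2|^2}\,(\tilde\beta_1-\hat\beta_1)\hspace{3mm};\hspace{3mm} c=\frac{(k-4)\Delta}{(d+2)\Gamma},
\end{equation}
with $g=0$ if $Y_2=0$, where
\[
\Delta=\frac1{n-1}\left(\frac{p-1}{\nu}-\frac2{n_1}\right)\hspace{3mm};\hspace{3mm}
\Gamma=\frac1{n_1}\max\left\{2,\frac{p+1}{d-1}\right\}+\frac4{m-p-3}.
\]
We have $\Delta>0$, since $p\ge4$ and $n_1\ge\nu$. Averaging over $O$ removes the randomization, preserves the mean, and can only reduce the covariance matrix.

We now put the problem in a canonical form. The estimators are equivariant under linear changes of the covariates, so we may take $\Sigma=I$ and $\beta=\tau e_1$. We condition on $|\epsilon|=\rho>0$; if $\rho=0$, then $\beta^\star=\hat\beta=\beta$. The rotation does not change $S$ or $\hat\beta$, and from now on we drop $O$ from the notation. Thus $X$ is standard Gaussian, and $\epsilon=(\epsilon_1,\epsilon_2)$ is independent of it and uniform on the sphere of radius $\rho$. In particular, $\Var(\hat\beta)=\rho^2I/(n\nu)$.

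Let $S_1=X_1^TX_1$, $\hat S=S_1/n_1$, $D=\hat S-I$, and $t=S_1^{-1/2}X_1^T\epsilon_1$. Let $v\in\mathbb{R}^d$ be the coordinates of $\epsilon_1$ in an orthonormal basis of the residual space of $X_1$. Then $(t,v,\epsilon_2)$ is uniform on the same sphere and independent of $X$, and
\begin{equation}\label{can}
\hat\beta_1=\beta+S_1^{-1/2}t\hspace{2mm};\hspace{2mm} RSS_1=|v|^2\hspace{2mm};\hspace{2mm} \hat\beta-\beta=S^{-1}(S_1^{1/2}t+X_2^T\epsilon_2).
\end{equation}
Let $\F$ be the $\sigma$-field generated by $(|v|,X_2,\epsilon_2)$. Given $\F$, the variables $X_1$, $Z$ and $t$ are independent, and $t$ has mean zero and covariance $\varsigma I$, where $\varsigma=|t|^2/p$.

We use the spherical version of Stein's identity \citep[cf.][]{CF}. If $(u,w)$ is uniform on the sphere, $w\in\mathbb{R}^l$, and $h$ is smooth, then for $j\ge0$,
\begin{equation}\label{sph}
\E\left[|w|^{2j}u_i\,h(u)\right]=\frac1{l+2j}\,\E\left[|w|^{2j+2}\,\partial_ih(u)\right].
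\end{equation}
This is integration by parts against the density of $u$, which is proportional to $(\rho^2-|u|^2)^{l/2-1}$. To apply it to negative powers of $|Y_2|^2$, we replace $|Y_2|^2$ by $|Y_2|^2+\delta$ and let $\delta\downarrow0$. Dominated convergence applies for two reasons. The vector $Y_2$ has a bounded density and $k\ge5$, so $\E|Y_2|^{-4}<\infty$. Also $S\succeq S_1$, and $S_1$ is independent of $Y_2$ with $\E\|S_1^{-1}\|^{5/4}<\infty$.

\subsection{Variance analysis}

In the canonical form, both the variance of $g$ and its covariance with $\hat\beta$ are controlled by the quantity $\mathcal{E}=\E[|v|^4|Y_2|^{-2}]$.

\begin{prop}\label{P1}
$\E[g]=0$ and $\E[gg^T]\preceq\frac{\Gamma\mathcal{E}}{k-4}I$.
\end{prop}

\begin{proof}
Write $\tilde\beta_1-\hat\beta_1=D\hat\beta_1+(\Omega-I)q$, with $q=\hat S\hat\beta_1$. Given $\F$, the two terms have mean zero and are uncorrelated. The weight in $g$ is $\F$-measurable, so $\E[g|\F]=0$. The Wishart moments give
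\begin{align*}
\E[D\hat\beta_1\hat\beta_1^TD|\F]&=\frac{\tau^2}{n_1}(I+e_1e_1^T)+\frac{(p+1)\varsigma}{n_1(d-1)}I,\\
\E[|q|^2|\F]&=\tau^2\Big(1+\frac{p+1}{n_1}\Big)+\frac{p\varsigma}{n_1}\le2(\tau^2+\varsigma).
\end{align*}
For fixed vectors $z,q$ and $m<\infty$, the inverse Wishart moments \citep{vR} give
\[
\Var(z^T\Omega q)=\frac{(m-p+1)(z^Tq)^2+(m-p-1)|z|^2|q|^2}{(m-p)(m-p-3)}\le\frac{2|z|^2|q|^2}{m-p-3}.
\]
Since $\varsigma=\E[t_1^2|\F]$, we obtain $\E[gg^T]\preceq\Gamma\,\E[(\tau^2+t_1^2)|v|^4|Y_2|^{-4}]\,I$.

Let $h=|v|^4Y_2/|Y_2|^4$, whose divergence in $Y_2$ is $(k-4)|v|^4|Y_2|^{-4}$. Identity (\ref{sph}) with $w=t_1$ and $j=0$ gives $\E[\epsilon_2^Th]=\E[t_1^2\,\mathrm{div}\,h]$. The Gaussian Stein identity gives $\E[(X_2\beta)^Th]=\tau^2\E[\mathrm{div}\,h]$. Adding them,
\[
\mathcal{E}=\E[Y_2^Th]=(k-4)\,\E\left[(\tau^2+t_1^2)|v|^4|Y_2|^{-4}\right].\qedhere
\]
\end{proof}

\begin{prop}\label{P2}
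The matrix $\E[g(\hat\beta-\beta)^T]$ is diagonal, and its diagonal entries are at most $-\Delta\mathcal{E}/(d+2)$.
\end{prop}

\begin{proof}
\emph{Averaging over the noise.} By independence we may replace $\Omega$ by $I$. Put $\Phi(\mu)=\E[|v|^4|\mu+\epsilon_2|^{-2}]$ for $\mu\in\mathbb{R}^k$. Apply (\ref{sph}), with $w=v$ and $j=1$, to the expression for $\hat\beta-\beta$ in (\ref{can}). After dropping a term that is odd in $t$, we get
\begin{equation}\label{cross}
(d+2)\,\E[g(\hat\beta-\beta)^T]=\E\left[\Phi(X_2\beta)DS^{-1}+D\beta\,\nabla\Phi(X_2\beta)^TX_2S^{-1}\right].
\end{equation}

The function $\Phi$ is radial, so $\nabla\Phi(\mu)=-\kappa\Phi\,\mu/|\mu|^2$ for some $\kappa=\kappa(|\mu|)$, with $\kappa(0)=0$. We claim that $0\le\kappa\le2$. Let $\Lambda(x,y)$ be the mean of $|x\omega+y\omega'|^{-2}$ over independent uniform unit vectors $\omega,\omega'\in\mathbb{R}^k$. Since $|\cdot|^{-2}$ is superharmonic for $k\ge4$, $\Lambda$ is nonincreasing in each argument. Hence $x^2\Lambda(x,y)=\Lambda(1,y/x)$ is nondecreasing in $x$. The claim follows from $\Phi(\mu)=\E[|v|^4\Lambda(|\mu|,|\epsilon_2|)]$.

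Let $a=(a_1,a_2)$ be the first column of $X$, so that $X_2\beta=\tau a_2$. The right side of (\ref{cross}) is $\E[\Phi\Psi]$, where
\[
\Psi=\E\left[DS^{-1}-\kappa\,De_1a_2^TX_2S^{-1}/|a_2|^2\ \middle|\ a\right].
\]

\emph{Averaging over the other columns.} Write $X=[a,B]$, $B_\perp=(I-aa^T/|a|^2)B$, and $W=B_\perp^TB_\perp$. Then
\[
XS^{-1}=\left[\frac{a-B_\perp W^{-1}B^Ta}{|a|^2},\ B_\perp W^{-1}\right].
\]
Given $a$, the vector $B^Ta\sim N(0,|a|^2I)$ is independent of $B_\perp$, and $\E[W^{-1}]=I/\nu$. The projection $B_\perp W^{-1}B_\perp^T$ has mean $\frac{p-1}{n-1}(I-aa^T/|a|^2)$. The law of $B$ is invariant under right multiplication by orthogonal matrices. These facts give $\E[XS^{-1}|a]=ae_1^T/|a|^2$ and
\begin{align*}
\E[S^{-1}|a]&=\diag\left(\frac{1+(p-1)/\nu}{|a|^2},\ \frac1\nu I_{p-1}\right),\\
\E[X^TTXS^{-1}|a]&=\diag\left(T_a,\ \frac{\tr\,T-T_a}{n-1}I_{p-1}\right),\qquad T_a=\frac{a^TTa}{|a|^2},
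\end{align*}
for any $n\times n$ matrix $T$ depending only on $a$.

Let $P$ be the projection on the first $n_1$ coordinates, and $\pi=|a_1|^2/|a|^2$. Taking $T=P$ and $T=Paa^T(I-P)/|a_2|^2$ gives
\begin{align*}
\E[S_1S^{-1}|a]&=\diag\Big(\pi,\ \frac{n_1-\pi}{n-1}I_{p-1}\Big),\\
\E[S_1e_1a_2^TX_2S^{-1}|a]/|a_2|^2&=\diag\Big(\pi,\ \frac{-\pi}{n-1}I_{p-1}\Big).
\end{align*}
Therefore $\Psi$ is diagonal, and for $j\ge2$,
\[
\Psi_{11}=-\frac{p-1}{\nu|a|^2}+(1-\kappa)\frac{|a_1|^2/n_1-1}{|a|^2}\hspace{3mm};\hspace{3mm}
\Psi_{jj}=\frac1{n-1}\left(-\frac p\nu+\frac{(\kappa-1)\pi}{n_1}\right).
\]

\emph{Averaging over the first column.} We have $\E[\Phi]=\mathcal{E}$ and $\Psi_{jj}\le-\Delta$, which settles $j\ge2$. Integration by parts for $|a_1|^2\sim\chi^2_{n_1}$ gives
\[
\E\left[\frac{|a_1|^2/n_1-1}{|a|^2}\ \middle|\ a_2\right]=-\frac2{n_1}\E\left[\frac{\pi}{|a|^2}\ \middle|\ a_2\right].
\]
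Since $|1-\kappa|\le1$, we get $\E[\Phi\Psi_{11}]\le-(n-1)\Delta\,\E[\Phi/|a|^2]$. Both $\Phi$ and $\E[|a|^{-2}|a_2]$ are nonincreasing in $|a_2|$, so their covariance is nonnegative. Thus $\E[\Phi/|a|^2]\ge\mathcal{E}/(n-2)$, which settles $j=1$.
\end{proof}

\begin{Thm}\label{T1}
Under Assumption \ref{A1}, for every $\beta$, $\Sigma$ and noise distribution, the estimator $\beta^\star$ is unbiased and
\[
\Var(\beta^\star)\preceq\left(1-\eta\,\frac{\sigma^2}{\sigma^2+\tau^2}\right)\Var(\hat\beta),
\qquad \eta=\frac{k-4}{k}\left(\frac{d}{d+2}\right)^2\frac{\nu\Delta^2}{\Gamma}>0.
\]
\end{Thm}

\begin{proof}
Given $|\epsilon|$, Propositions \ref{P1} and \ref{P2} show that $\beta^\star$ is unbiased and
\[
\Var(\hat\beta)-\Var(\beta^\star)\succeq\left(\frac{2c\Delta}{d+2}-\frac{c^2\Gamma}{k-4}\right)\mathcal{E}I=\frac{(k-4)\Delta^2}{(d+2)^2\Gamma}\,\mathcal{E}I.
\]
Now average over $|\epsilon|$. Then $\Var(\hat\beta)=\sigma^2I/\nu$. By the Cauchy--Schwarz inequality, the mean of $\mathcal{E}$ is at least $(\E|v|^2)^2/\E|Y_2|^2=d^2\sigma^4/(k(\sigma^2+\tau^2))$.
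\end{proof}

For example, $n=500$, $p=400$, $k=20$ and $m=\infty$ give $\eta>0.46$. If $m=\infty$, $p/n\to\gamma\in(0,1)$ and $k=\lfloor\sqrt n\rfloor$, then $\eta\to\min\{\gamma,\gamma^2/(2-2\gamma)\}$. The limit remains positive when $m/n$ tends to any number greater than $\gamma$.

\subsection{The best attainable prediction error}

We now take $m=\infty$, $p/n\to\gamma\in(0,1)$ and $k=\lfloor\sqrt n\rfloor$, with $n$ large enough for this $k$ to be allowed. Since $\Sigma$ is known, we work with whitened covariates. We have $R(\hat\beta)\to\sigma^2r_0$, where $r_0=\gamma/(1-\gamma)$. Let $r^*$ be the positive solution of
\begin{equation}\label{rstar}
r^*=\gamma\left(\sigma^2+\frac{r^*\tau^2}{r^*+\tau^2}\right).
\end{equation}

To reach this error we use a ridge estimator, rescaled to be unbiased. The loss-mixed estimator of \citet{YRb} is also of ridge type, with a different scaling. For $u\ge0$ let $f_u(x)=c_ux/(ux+\gamma)$, where the constant $c_u$ is chosen so that $\E[f_u(\hat S)]=I$. Estimate the signal-to-noise ratio by
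\[
\hat s=\left(\frac{|Y_2|^2/k}{RSS_1/d}-1\right)_+,
\]
with $\hat s=\infty$ if $RSS_1=0$. For a cutoff $M\ge0$, define
\[
\beta^M=\begin{cases}\hat\beta+(f_{\hat s}(\hat S)-I)\hat\beta_1,&\hat s<M,\\ \beta^\star,&\hat s\ge M.\end{cases}
\]

\begin{Thm}\label{T2}
Under Assumption \ref{A1} and the above asymptotic setting:

(a) For $N(0,\sigma^2I)$ noise and fixed $\tau,\sigma>0$, every sequence of unbiased estimators $\dot\beta$, even one that depends on $\tau$ and $\sigma$, satisfies
\[
\liminf_n\ \sup_{\beta^T\Sigma\beta=\tau^2}R(\dot\beta)\ge r^*.
\]

(b) There are deterministic cutoffs $M_n\to\infty$ such that $\beta^{M_n}$ satisfies (\ref{goal}) for every $n$, $\beta$ and noise distribution. If the noise is i.i.d.\ from a fixed distribution and $\beta^T\Sigma\beta\to\tau^2<\infty$, then $R(\beta^{M_n})\to r^*$.
\end{Thm}

\begin{proof}
\emph{The limiting problem.} Take $\sigma=1$, and write $s=\tau^2$ and $r(s)=r^*$. Let $\langle\cdot\rangle$ denote the mean over $x$ under the Marchenko--Pastur law with ratio $\gamma$. For $f$ with $\langle f\rangle=1$, put
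\[
w(f)=\langle f^2\rangle-1\hspace{3mm};\hspace{3mm}\mathcal{R}_s(f)=s\,w(f)+\gamma\langle f^2/x\rangle .
\]
By Cauchy--Schwarz, $\mathcal{R}_s$ has the unique minimizer $\bar f_s\propto x/(sx+\gamma)$. For $s>0$ its minimum is $sb/(s-b)$, where $b=b(s)=\langle\gamma s/(sx+\gamma)\rangle$. The equation for the Marchenko--Pastur Stieltjes transform reads $1/b=1/s+1/(\gamma(1+b))$. So the minimum equals $\gamma(1+b)$ and solves (\ref{rstar}). This gives
\begin{equation}\label{rb}
r=\gamma(1+b)\hspace{3mm};\hspace{3mm} b=\frac{rs}{r+s}\hspace{3mm};\hspace{3mm} s(r_0-r)=r_0\,r\,b .
\end{equation}
Since $r(s)$ is a minimum of functions affine in $s$, we have $r'(s)=w(\bar f_s)$. Also $b'>0$. Differentiating the last identity in (\ref{rb}) therefore yields
\begin{equation}\label{radial}
r(s)+s\,w(\bar f_s)<r_0 .
\end{equation}
This also holds at $s=0$, where $r=\gamma$.

\emph{Part (a).} \citet[Proposition 5]{Db} proved that, for standard Gaussian covariates and noise, the minimax value of $R$ over the sphere $|\beta|^2=s$, among all estimators, tends to $b(s)$. Let $\bar R$ be the supremum in (a), which we may assume finite. By unbiasedness, the estimator $s\dot\beta/(s+\bar R)$ has error at most $s\bar R/(s+\bar R)$ on that sphere. The second identity in (\ref{rb}) now gives $\liminf\bar R\ge r(s)$.

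\emph{Part (b).} Use the canonical form, rescaled so that $\rho^2=n$. Since $\hat s$ is $\F$-measurable, $\E[\beta^M-\hat\beta|\F]=0$, so $\beta^M$ is unbiased. Fix $M$. We claim that:
\begin{enumerate}
\item[(i)] for all large $n$, $\Var(\beta^M)\prec\Var(\hat\beta)$ simultaneously for all $s\ge0$;
\item[(ii)] $R(\beta^M)\to r(s)$ uniformly over $s\le M-1$.
\end{enumerate}
It suffices to check these along sequences $s_n\to s\in[0,\infty]$.

Suppose first that $s<\infty$. We have $\Var(\hat\beta-\hat\beta_1)=(\frac1{d-1}-\frac1\nu)I=o(1/n)I$, so we may replace $\hat\beta$ by $\hat\beta_1$ in $\beta^M$ and $\beta^\star$. The estimator then becomes $f(\hat S)\hat\beta_1$, with an $\F$-measurable function $f$. It is $f_{\hat s}$ in the first branch and $1+\hat\alpha(x-1)$ in the second, where $\hat\alpha=c\,RSS_1/|Y_2|^2$. By (\ref{can}),
\begin{equation}\label{condvar}
\Var(f(\hat S)\hat\beta_1|\F)=s_n\Var(f(\hat S)e_1)+\frac{\varsigma}{n_1}\E[f(\hat S)^2\hat S^{-1}],
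\end{equation}
where $f$ is held fixed on the right.

Let $m_j=\tr(f(\hat S)^j)/p$. The eigenvectors of $\hat S$ are Haar distributed, so $\Var(f(\hat S)e_1)$ is diagonal. Its first entry and its other entries are, respectively,
\[
\frac{2\,\E[m_2-m_1^2]}{p+2}+\Var(m_1)\hspace{3mm};\hspace{3mm}\frac{p\,\E[m_2-m_1^2]}{(p-1)(p+2)}.
\]
The Gaussian Poincar\'e inequality gives $\Var(m_1)\le4\sup_{x\ge0}f'(x)^2/(pn_1)$.

In probability, $\hat s\to s$, $\varsigma\to1$, and $\hat\alpha$ tends to a constant. The variables $\varsigma$ and $RSS_1/d$ are bounded. Superharmonicity gives $\E|Y_2|^{-8}\le\E|\epsilon_2|^{-8}=O(k^{-4})$ for $k\ge10$, so $\E[\hat\alpha^4]$ is bounded uniformly in $s_n$. By the Marchenko--Pastur theorem, in each branch the first and the other diagonal entries of $p$ times (\ref{condvar}) converge in $L^1$ to
\[
\mathcal{R}_s(\bar f)+s\,w(\bar f)\hspace{3mm};\hspace{3mm}\mathcal{R}_s(\bar f),
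\]
where $\bar f$ is the deterministic limit of $f$. The first branch has vanishing probability unless $s\le M$. In that case $\bar f=\bar f_s$, and both limits are below $r_0$ by (\ref{radial}). In the second branch they are the limits for $p\Var(\beta^\star)$, which are below $r_0$ by Theorem \ref{T1}. Since $p/\nu\to r_0$, this proves (i) along the sequence. If $s<M$, the first branch has probability tending to one, which proves (ii).

Suppose next that $s_n\to\infty$, and let $C$ denote constants depending only on $M$ and $\gamma$. The event $\hat s<M$ implies $|Y_2|^2\le Ck$. By Anderson's inequality, its probability is at most $\mathbb{P}(s_n\chi_k^2\le Ck)\le(eC/s_n)^{k/2}$. On this event, $\E[|\beta^M-\beta^\star|^2|\F]\le Cs_n(1+\hat\alpha^2)$. Hence, by Cauchy--Schwarz,
\[
\E|\beta^M-\beta^\star|^2\le Cs_n(C/s_n)^{k/4}=o\big(1/(ns_n^2)\big).
\]
Since $\|\Var(\beta^\star)\|=O(1/n)$, the covariance matrices of $\beta^M$ and $\beta^\star$ differ by $o(1/(ns_n))$. The margin in Theorem \ref{T1} is of order $1/(ns_n)$, so (i) holds here too.

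Finally, let $M_n\to\infty$ slowly enough that (i) holds at $(n,M_n)$ and the error in (ii) is at most $1/M_n$. For the initial values of $n$ take $M_n=0$, which gives $\beta^\star$. Averaging over $|\epsilon|$ proves (\ref{goal}). For i.i.d.\ noise, $|\epsilon|^2/n\to\sigma^2$ in $L^1$. The error given $|\epsilon|$ then tends to $r^*$ in probability, and is at most $p|\epsilon|^2/(n\nu)$. Its mean therefore tends to $r^*$.
\end{proof}

As the signal grows, $r^*$ increases from the Cram\'er--Rao bound $\gamma\sigma^2$ to the error of OLS. At the Sandwich point $\tau^2=\sigma^2r_0$, the estimators $\hat\beta$, $\tilde\beta$ and the null model all have limiting error $\tau^2$, while (\ref{rstar}) gives
\[
r^*=\tau^2\sqrt{1-\gamma}.
\]
Also, $\bar f_s$ is not affine when $s>0$. So $r^*$ is strictly below the limiting error of every fixed mixture of $\hat\beta$ and $\tilde\beta$, including the one with the oracle mixing ratio.

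\section{General covariates}\label{S3}
\subsection{Distributional assumptions and the pooled design}

For non-Gaussian covariates we can no longer rotate the rows. We use instead the exchangeability of labeled and unlabeled covariates, which requires no knowledge of $P_x$.

\begin{Assump}\label{A2}
The noise is $N(0,\sigma^2I)$, and $p\ge3$, $n\ge p+2$, $m\ge1$. Every hyperplane through the origin has $P_x$-probability zero, and $\E[S^{-1}]$ is finite. If $p=3$, then $P_x$ has a density.
\end{Assump}

The conditions in the second sentence are equivalent to Assumptions 1 and 2 of \citet{YR}. They are needed for $\Var(\hat\beta)$ to exist.

Pool the rows of $X$ with the first row of $Z$, and sort them lexicographically into a matrix $W$ with $N=n+1$ rows $w_j^T$. Almost surely, any $p$ rows are linearly independent. The position $J$ of the unlabeled row is uniform and independent of $W$. Let $G=W^TW$. The inverse Gram matrix without row $j$ is
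\[
V_j=G^{-1}+u_ju_j^T\hspace{3mm};\hspace{3mm}u_j=\frac{G^{-1}w_j}{(1-w_j^TG^{-1}w_j)^{1/2}}.
\]
Let $\bar V$ be the average of the $V_j$. For $A\in\mathbb{R}^{3\times p}$ and a unit vector $\omega\in\mathbb{R}^3$, put
\[
a_j(\omega)=(V_j-\bar V)A^T\omega\hspace{3mm};\hspace{3mm}K(\omega)=\frac1N\sum_ja_j(\omega)a_j(\omega)^T .
\]

\begin{prop}\label{P3}
Almost surely, there is a matrix $A$ for which $K(\omega)$ is invertible for every unit vector $\omega$.
\end{prop}

\begin{proof}
The matrix $K(\omega)$ is singular exactly when, for some $z\ne0$, the product $(z^Tu_j)(\omega^TAu_j)$ does not depend on $j$. The first factor vanishes for at most $p-1$ indices.

If $p\ge4$, take a generic $A$ with $Au_N=0$. Any three of $Au_1,\dots,Au_n$ are then linearly independent. A constant product must be zero, because of $j=N$. But the second factor vanishes for at most three indices, and $(p-1)+3<N$.

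If $p=3$, take $A=I$. The product cannot be identically zero, since $N\ge6$. If it is a nonzero constant, then $1-w_j^TG^{-1}w_j=w_j^TTw_j$ for all $j$, for a symmetric $T$ of rank at most two. The matrix $\Theta=G^{-1}+T$ then satisfies $w_j^T\Theta w_j=1$ and $\det(\Theta G-I)=0$. For Lebesgue-almost every $W$, six of these equations determine $\Theta$ as a rational function of $W$. The rational function $\det(\Theta G-I)$ is not identically zero: if the six rows are $e_i$ and $(e_i+e_l)/\sqrt2$, $i<l$, then $\Theta=I$ and $G\succ I$. So the exceptional designs form a null set.
\end{proof}

\subsection{An unbiased correction}

Let $V_{jl}$ be the inverse Gram matrix without rows $j$ and $l$. The property in Proposition \ref{P3} is open and invariant under scaling of $A$. We can therefore choose $A$ measurably, as the first rational matrix in a fixed enumeration that has this property and satisfies $AV_{jl}A^T\prec I$ for all $j\ne l$.

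The functions $B_j(\omega)=K(\omega)^{-1}a_j(\omega)$ are smooth on the sphere. Let $L$ be the largest of their Lipschitz constants, for the Euclidean distance. By construction,
\begin{equation}\label{Bj}
\sum_jB_j(\omega)=0\hspace{3mm};\hspace{3mm}\frac1N\sum_jB_j(\omega)\,\omega^TAV_j=I .
\end{equation}
We combine them by a superposition of plane waves, in the manner of \citet{Jo}. The resulting fields play the role that $\theta/|\theta|^2$ plays in the James--Stein estimator. Let $\xi\sim N(0,I_3)$ and $h(\theta)=\E|\theta+\sigma\xi|^{-2}$.

\begin{prop}\label{P4}
There are maps $\phi_j:\mathbb{R}^3\setminus\{0\}\to\mathbb{R}^p$, depending only on $W$, with $\sum_j\phi_j=0$ and $|\phi_j(\theta)|\le L/|\theta|$, such that $F_j(\theta)=\E[\phi_j(\theta+\sigma\xi)]$ satisfies
\[
\frac1N\sum_j\nabla F_j(\theta)\,AV_j=h(\theta)I .
\]
\end{prop}

\begin{proof}
For $\delta>0$ let $\psi(x)=x/(\delta+x^2)$, and let $\phi_{j,\delta}(\theta)=\int B_j(\omega)\psi(\omega^T\theta)\,d\omega$, where $d\omega$ is the uniform probability measure on the sphere. In $\mathbb{R}^3$, the variable $\omega^T\theta$ is uniform on $[-|\theta|,|\theta|]$. So (\ref{Bj}) gives
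\begin{equation}\label{wave}
\frac1N\sum_j\nabla\phi_{j,\delta}(\theta)AV_j=\int\psi'(\omega^T\theta)\,d\omega\cdot I=\frac{I}{\delta+|\theta|^2}.
\end{equation}
Let $\omega'$ be the reflection of $\omega$ in the plane $\theta^\perp$. Since $\psi$ is odd,
\[
\phi_{j,\delta}(\theta)=\int\tfrac12\big(B_j(\omega)-B_j(\omega')\big)\psi(\omega^T\theta)\,d\omega .
\]
The integrand is bounded by $L/|\theta|$, because $|\omega-\omega'|=2|\omega^T\theta|/|\theta|$ and $|x\psi(x)|\le1$. Hence $\phi_{j,\delta}$ has a limit $\phi_j$ as $\delta\downarrow0$, with the first two properties. By Stein's identity and dominated convergence,
\[
\E[\nabla\phi_{j,\delta}(\theta+\sigma\xi)]=\sigma^{-1}\E[\phi_{j,\delta}(\theta+\sigma\xi)\xi^T]\to\nabla F_j(\theta).
\]
Averaging (\ref{wave}) at $\theta+\sigma\xi$ and letting $\delta\downarrow0$ completes the proof.
\end{proof}

It remains to estimate $\sigma^2F_j(A\beta)$ without bias, although $\sigma$ is unknown. For the analysis, give the unlabeled row a fictitious label from the model. Let $\hat\beta_{jl}$ and $RSS_{jl}$ come from OLS without rows $j$ and $l$, and let $C_{jl}=(I-AV_{jl}A^T)^{1/2}$. Let $U$ be the first three coordinates of a uniform unit vector in $\mathbb{R}^{\nu+2}$. Define
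\begin{gather*}
g_{jl}=\frac{RSS_{jl}}{\nu}\,\E_U\left[(\phi_j-\phi_l)\Big(A\hat\beta_{jl}+\sqrt{RSS_{jl}}\,C_{jl}U\Big)\right],\\
g_j=\frac1N\sum_{l\ne j}g_{jl}\hspace{3mm};\hspace{3mm}\beta^\circ=\hat\beta-\frac{g_J}{72L^2}.
\end{gather*}
The correction $g_J$ does not use the fictitious label, so $\beta^\circ$ is a statistic.

\begin{Thm}\label{T3}
Under Assumption \ref{A2}, the estimator $\beta^\circ$ satisfies (\ref{goal}) for every $\beta$, $\sigma$ and $P_x$.
\end{Thm}

\begin{proof}
Condition on $W$ and put $\theta=A\beta$. The variable $RSS_{jl}/\sigma^2$ is $\chi^2_\nu$ and independent of $\hat\beta_{jl}$. Multiplying the $\chi^2_\nu$ density by $x/\nu$ gives the $\chi^2_{\nu+2}$ density. Under this reweighting, $\sqrt{RSS_{jl}}\,U/\sigma$ consists of the first three coordinates of a vector $\zeta\sim N(0,I_{\nu+2})$ with $|\zeta|^2=RSS_{jl}/\sigma^2$. The argument of $\phi_j-\phi_l$ becomes $\theta+\sigma\xi$, where $\xi$ is standard and jointly Gaussian with $\zeta$. Consequently, using Jensen's inequality for the second moment,
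\[
\E[g_{jl}]=\sigma^2(F_j-F_l)(\theta)\hspace{3mm};\hspace{3mm}
\E|g_{jl}|^2\le\frac{4L^2\sigma^4}{\nu}\,\E\frac{|\zeta|^2}{|\theta+\sigma\xi|^2}.
\]

We have $\E[|\zeta|^2|\xi]\le\nu+2+|\xi|^2$, and we claim that $\E[|\xi|^2|\theta+\sigma\xi|^{-2}]\le15h(\theta)$. To see this, scale to $\sigma=1$. The formula $|x|^{-2}=\int_0^\infty e^{-\lambda|x|^2}d\lambda$ gives $h(\theta)=\int_0^1e^{-|\theta|^2(1-y^2)/2}dy\le\min(1,2/|\theta|^2)$. Jensen's inequality gives $h(\theta)\ge1/(3+|\theta|^2)$. Together they imply $h(\theta/\sqrt2)\le7h(\theta)$. Since $|\xi|^2e^{-|\xi|^2/4}\le4/e$,
\[
\E\frac{|\xi|^2}{|\theta+\xi|^2}\le\frac{4\sqrt2}{e}\,h(\theta/\sqrt2)\le15h(\theta).
\]

As $(\nu+17)/\nu\le18$ and $\sum_lF_l=0$, we obtain $\E[g_j]=\sigma^2F_j(\theta)$ and $\E|g_j|^2\le72L^2\sigma^4h(\theta)$. In particular $\E[g_J]=0$. Given $J=j$, the score for $\beta$ is $V_j^{-1}(\hat\beta-\beta)/\sigma^2$. Differentiating $\E[g_j]$ in $\beta$ therefore gives
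\[
\E[g_j(\hat\beta-\beta)^T|J=j]=\sigma^4\nabla F_j(\theta)AV_j .
\]
By Proposition \ref{P4}, the average of this matrix over $j$ is $\sigma^4h(\theta)I$. Hence
\[
\E[\beta^\circ|W]=\beta\hspace{3mm};\hspace{3mm}\Var(\beta^\circ|W)\preceq\Var(\hat\beta|W)-\frac{\sigma^4h(A\beta)}{72L^2}I .
\]
Averaging over $W$ proves the theorem.
\end{proof}

\subsection{One or two covariates}

The restriction $p\ge3$ cannot be removed. This is a form of the classical admissibility result of \citet{JS}. For completeness we give a short proof, by the method of \citet{BH}.

\begin{prop}\label{P5}
Suppose that $p\le2$, the noise is $N(0,\sigma^2I)$, $P_x$ and $\sigma$ are known, and $\E\|S^{-1}\|^2<\infty$. If $\E|\dot\beta-\beta|^2\le\E|\hat\beta-\beta|^2$ for all $\beta$, then $\dot\beta=\hat\beta$ almost surely.
\end{prop}

\begin{proof}
Let $g=\dot\beta-\hat\beta$ and $q(\beta)=\E|g|^2$. Then $q$ is bounded and $q\le-2\E[g^T(\hat\beta-\beta)]$. The density $\ell$ of $Y$ given $X$ satisfies $(\hat\beta-\beta)\ell=\sigma^2S^{-1}\nabla_\beta\ell$. For smooth, compactly supported $\varphi$, integration by parts in $\beta$ gives
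\[
\int\varphi^2q\,d\beta\le4\sigma^2\int\varphi\,\E[g^TS^{-1}]\nabla\varphi\,d\beta .
\]
By Cauchy--Schwarz, $\int\varphi^2q\le16\sigma^4\,\E\|S^{-1}\|^2\int|\nabla\varphi|^2$. For $p\le2$, the last integral can be made arbitrarily small with $\varphi=1$ on any given ball. So $q=0$ almost everywhere. The distributions of the data for different $\beta$ are mutually absolute continuous, so $g=0$ almost surely.
\end{proof}

For Gaussian covariates, the moment condition holds whenever $n\ge p+4$.

\section{Discussion}\label{S4}
\subsection{Summary}

The noise threshold of semi-supervised least squares comes from its linearity in $Y$. A nonlinear estimator can use unlabeled data to stay exactly unbiased and reduce the variance of every linear combination of the coefficients, at every parameter value. With Gaussian covariates this needs no assumption on the shape of the noise. In high dimension, Equation (\ref{rstar}) gives the best prediction error that an unbiased estimator can guarantee, and insisting on finite-sample domination does not increase it.

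\subsection{Non-Gaussian covariates and noise together}

Theorem \ref{T1} extends, with a much smaller gain, to any known covariate density $p_x$ with $\E[S^{-1}]$ finite and $p_x\ge c_0\varphi_0$, where $c_0>0$ and $\varphi_0$ is a centered Gaussian density. Compute $c\,g$ in (\ref{star}) as if the covariates had density $\varphi_0$, and multiply it by $\lambda(X)=\prod_ic_0\varphi_0(x_i)/p_x(x_i)$. Expectations weighted by $\lambda$ equal $c_0^n$ times their Gaussian values, and $\lambda^2\le\lambda$. The estimator is therefore unbiased for every noise distribution, and its gain is at least $c_0^n$ times the Gaussian gain.

\subsection{Remaining questions}

We do not know whether (\ref{goal}) can be achieved when both $P_x$ and the noise distribution are arbitrary, or for arbitrary noise when $p=3$. The gain in Theorem \ref{T3} is strictly positive, but we have no useful lower bound on its size. Finally, our proofs use the independence of the noise and the covariates, so they do not cover a conditional variance that depends on $x$.

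\end{document}
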